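# Sharp bounds on the cost of unspecified distributions in the single disorder problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence changes its transition law at a random moment $\theta$, and the aim is to stop within distance $d$ of $\theta$. The laws before and after the change are known only through a prior. The optimal rule of Sarnowski and Szajowski is extended to arbitrary dominated families and arbitrary priors. Its success probability $V$ is then compared with the probability $V^\circ$ available when both laws are known. Suppose that there are $l_0$ candidates before the change and $l_1$ after it, and that the two labels and $\theta$ are independent. Then
$$V\ge V^\circ-\sqrt{(2l_0+l_1-3)(1-V^\circ)},$$
and the constant is best possible for all $d,l_0,l_1$. Under the same independence, for fixed $v\in(0,1)$, the least $V$ compatible with $V^\circ\ge v$ has order $1/(l_1+\ln l_0)$. For $d=0$, $0.716\le v<1$, fixed $l_1$ and $l_0\to\infty$, it is asymptotic to $\log_{l_0}\frac1{1-v}$.

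## 1. Introduction

The Bayesian theory of disorder detection starts with Shiryaev [15]. Bojdecki [2] proposed to maximize the probability of stopping near the disorder. For known Markov laws this problem was solved by Sarnowski and Szajowski [14] and by Ochman-Gozdek, Sarnowski and Szajowski [10]. Versions with a false alarm constraint were studied by Pollak and Krieger [11], Moustakides [9] and, for longer windows, Tajer and Heydari [17].

In quality control or network monitoring, neither regime is usually known exactly. For delay criteria, Dayanik, Goulding and Poor [3] give an exact Bayesian solution with several post-change laws. Mei [8] and Saha and Ramdas [12] give asymptotic results with an unknown pre-change law. For Bojdecki's criterion the closest work is that of Sarnowski and Szajowski [13]. Their Theorem 1 describes the optimal rule for $l_0$ pre-change and $l_1$ post-change Markov laws with common supports and geometric priors. It uses $2l_0l_1$ posterior processes, and it gives no estimate of how often the rule succeeds. Guessing the pair of laws yields only $V\ge V^\circ/(l_0l_1)$.

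This paper strengthens that theorem in two ways. Theorem 1 removes the finiteness, support and geometric assumptions, and replaces the posterior processes by the time and $l_0-1$ likelihood ratios. This step uses standard optimal stopping theory [16]. The main contribution is Theorems 2 and 3. When the pre-change label and $\theta$ are conditionally independent given the post-change label, they show that an unknown pre-change law costs only a factor of order $\ln l_0$, for $V^\circ$ bounded away from zero. Under full independence they give the sharp results stated in the abstract. The bounds of Theorem 2 do not involve $d$, and they need neither ergodicity nor separation of the laws. The extremal examples lie in the model of [13]. I know of no earlier bounds of this kind for this criterion.

The comparison of two observers is in the spirit of prophet inequalities [6]. Paying for errors with information comes from mistake bounds in learning theory [5, 7]. One tool is a form of Harremoës's maximal inequality [4].

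Section 2 sets out the model and Section 3 gives the optimal rule. Section 4 constructs auxiliary estimators, which Section 5 uses to bound the value. Technical lemmata and examples are in the Appendix.

## 2. Description of the model

### 2.1. Basic notations

Let $\mathbb E,I_0,I_1$ be standard Borel spaces, let $l_k=|I_k|\le\infty$, and let $\mu$ be a $\sigma$-finite measure on $\mathbb E$. For $i\in I_0$ and $j\in I_1$, let $f^{0,i}_x(y)$ and $f^{1,j}_x(y)$ be jointly measurable transition densities with respect to $\mu$. Write $\underline x_{k,n}=(x_k,\dots,x_n)$. For a window $\underline x=\underline x_{0,d+1}$ and $0\le m\le d+1$ put
$$L^{i,j}_m(\underline x)=\prod_{r=1}^{d+1-m}f^{0,i}_{x_{r-1}}(x_r)\prod_{r=d+2-m}^{d+1}f^{1,j}_{x_{r-1}}(x_r).$$

For $0\le x\le y$ let $D(x,y)=x\ln(x/y)-x+y$, with $D(0,y)=y$. The inequality $\ln a\le a-1$ at $a=y/(tx)$ gives
$$D(x,y)\ge(1-1/t)\,y-x\ln t,\qquad t\ge1.\tag{1}$$

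### 2.2. Change point problem

The unobserved triple $(\theta,\beta_1,\beta_2)$ has an arbitrary known law on $\{1,2,\dots\}\times I_0\times I_1$. Let $b$ be the law of $\beta_1$, and let
$$\Pi_i(k,dj)=\mathbf P(\theta=k,\ \beta_2\in dj\mid\beta_1=i).$$
The state $X_0$ is fixed. Given the triple and the past, $X_n$ has density $f^{0,\beta_1}_{X_{n-1}}$ if $n<\theta$, and $f^{1,\beta_2}_{X_{n-1}}$ if $n\ge\theta$. Put $\mathcal F_n=\sigma(\underline X_{0,n})$.

For an integer $d\ge0$ define
$$V=\sup_\tau\mathbf P(|\tau-\theta|\le d),\qquad V^{(1)}=\sup_{(\tau_i)}\mathbf P(|\tau_{\beta_1}-\theta|\le d),\qquad V^\circ=\sup_{(\tau_{ij})}\mathbf P(|\tau_{\beta_1\beta_2}-\theta|\le d).$$
The suprema are over $(\mathcal F_n)$-stopping times, possibly infinite, and over jointly measurable families of them. Thus $V^{(1)}$ is the value when the pre-change law is known, and $V^\circ$ is the value when both laws are known. We have $0<V\le V^{(1)}\le V^\circ$. Independent randomization does not increase $V$, since one may condition on it.

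The information that the sample carries about the pre-change law is the conditional mutual information
$$J=I(\beta_1;\underline X_{0,\theta-1}\mid\theta,\beta_2)\le\ln l_0 .$$
It can be finite for infinite families. If $|\mathbb E|=m$, the transition counts are sufficient and take at most $\theta^{m^2}$ values, so $J\le m^2\,\mathbf E\ln\theta$.

Three conditions will be used, each stronger than the one before.

- **(A)** $\beta_1$ and $\theta$ are conditionally independent given $\beta_2$.
- **(B)** $\beta_1$ is independent of $(\theta,\beta_2)$.
- **(C)** $\beta_1$, $\beta_2$ and $\theta$ are independent.

In the notation of [13], condition (A) holds for every prior matrix $(b_{ij})$ as soon as $\pi_{ij}$ and $p_{ij}$ do not depend on $i$.

## 3. Existence and form of the solution

This section needs none of (A)–(C). Let
$$\Lambda_n(i)=\prod_{r=1}^nf^{0,i}_{X_{r-1}}(X_r),\qquad \eta_n=(\underline X_{n-d-1,n},\,\Lambda_{n-d-1})\quad(n\ge d+1).$$
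For a window $\underline x$ and a measurable function $z:I_0\to[0,\infty)$ put
$$g_n(\underline x,z)=\sum_{k=n-d}^{n+d}\iint z(i)\,L^{i,j}_{(n-k+1)^+}(\underline x)\,\Pi_i(k,dj)\,b(di),$$
$$\mathbf Tu(\underline x,z)=\int u\big((\underline x_{1,d+1},y),\ f^{0,\cdot}_{x_0}(x_1)\,z\big)\,\mu(dy).$$
Define $s^N_N=0$ and $s^N_n=\mathbf T\max\{g_{n+1},s^N_{n+1}\}$ for $d+1\le n<N$. These functions increase with $N$. By monotone convergence their limits satisfy
$$s_n=\mathbf T\max\{g_{n+1},s_{n+1}\}.\tag{2}$$

By the *density of an event $F$ at time $n$* we mean the density of $\mathbf P(F,\ \underline X_{1,n}\in\cdot)$ with respect to $\mu^n$.

**Lemma 1.** *At time $n\ge d+1$, $g_n(\eta_n)$ is the density of $\{|\theta-n|\le d\}$, and $s_n(\eta_n)$ is almost everywhere at most the density of $\{\theta>n-d\}$.*

*Proof.* If $\theta\ge n-d$, the first $n-d-1$ transitions precede the change. This gives the first claim. Prove the second for $s^N_n$ by backward induction. Both $g_{n+1}(\eta_{n+1})$ and $s^N_{n+1}(\eta_{n+1})$ are at most the density of $\{\theta>n-d\}$ at time $n+1$, and $\mathbf T$ integrates out the last observation. Now let $N\to\infty$. ∎

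**Theorem 1.** *For arbitrary families and priors as in Section 2, the rule*
$$\tau^*=\inf\{n\ge d+1:\ g_n(\eta_n)\ge s_n(\eta_n)\}$$
*attains $V$. For each $n$ and $\underline x$, the stopping set in the variable $z$ is a convex cone. So for finite $I_0$ the decision depends only on the time, the window and a point of an $(l_0-1)$-dimensional simplex, whatever $I_1$ is. Replacing $s_n$ by $s_n^N$, where $N\ge d+1$, loses at most $\mathbf P(\theta>N+d)$.*

*Proof.* As in [13, Lemma 2], $\max(\tau,d+1)$ succeeds whenever $\tau$ does, so we consider only $\tau\ge d+1$. Let $\Gamma_n$ be the density of $\underline X_{1,n}$, and put
$$Z_n=g_n(\eta_n)/\Gamma_n,\qquad U_n=\max\{g_n,s_n\}(\eta_n)/\Gamma_n .$$
By Lemma 1 the numerators vanish almost everywhere on $\{\Gamma_n=0\}$. Lemma 1 and (2) therefore give
$$Z_n=\mathbf P(|\theta-n|\le d\mid\mathcal F_n),\qquad U_n=\max\{Z_n,\mathbf E(U_{n+1}\mid\mathcal F_n)\},\qquad \mathbf EU_n\le\mathbf P(\theta\ge n-d).$$
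Thus $U$ is a nonnegative supermartingale dominating $Z$, and $V\le\mathbf EU_{d+1}$. It is a martingale up to $\tau^*$, so
$$\mathbf EU_{d+1}=\mathbf E[Z_{\tau^*};\tau^*\le N]+\mathbf E[U_N;\tau^*>N].$$
The last term tends to zero, which proves optimality.

The function $g_n$ is additive and positively homogeneous in $z$. By induction, $s_n$ is subadditive and positively homogeneous. Hence $\{z:g_n\ge s_n\}$ is a convex cone.

The same martingale argument shows that $s^N_n$ gives the best rule bounded by $N$. If $\tau^*$ succeeds and $\theta\le N+d$, then $\tau^*\wedge N$ also succeeds. This proves the last claim. ∎

**Remark 1.** In Theorem 1 of [13], as printed, the decision at time $d+1$ involves $X_{d+2}$. The rule above is adapted and needs no separate first step.

## 4. Construction of auxiliary estimators

### 4.1. Posterior processes

Assume (B). Put $\bar\Lambda_n=\int\Lambda_n\,db$ and $\ell_n=\Lambda_n/\bar\Lambda_n$. If $\bar\Lambda_n\in\{0,\infty\}$, put $\ell_n=\ell_{n-1}$ instead. Then $w_n(di)=\ell_n(i)\,b(di)$ is always a probability measure.

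Let $\tilde{\mathbf P}$ be the measure under which $(\theta,\beta_2,X)$ keeps its law, while $\beta_1$ is independent of it and has law $b$. Let $\mathcal G_n=\sigma(\theta,\beta_1,\beta_2,\mathcal F_n)$.

**Lemma 2.** *Under (B), the density of $\mathbf P$ with respect to $\tilde{\mathbf P}$ on $\mathcal G_n$ is $M_n=\ell_{n\wedge(\theta-1)}(\beta_1)$. This martingale is closed by $M_{\theta-1}$, and $J=\tilde{\mathbf E}[M_{\theta-1}\ln M_{\theta-1}]$. For $n\le\infty$, the $\mathbf P$-conditional law of $\beta_1$ given $\theta,\beta_2,\mathcal F_n$ is $w_{n\wedge(\theta-1)}$.*

*Proof.* Fix $\theta=k$ and $\beta_2=j$. Under $\mathbf P$, the density of $(\beta_1,\underline X_{1,n})$ with respect to $b\otimes\mu^n$ is $\Lambda_{n\wedge(k-1)}(i)$ times a factor free of $i$. Under $\tilde{\mathbf P}$ it is $\bar\Lambda_{n\wedge(k-1)}$ times the same factor. The ratio is $M_n$, and it is constant for $n\ge k-1$. All the claims follow. ∎

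### 4.2. An estimator with a budget

The following construction merges many stopping times into one. Let $(\mathbb S,\nu)$ be a finite measure space and $(\sigma_s)_{s\in\mathbb S}$ a measurable family of stopping times. Let $\xi_n(s)\ge0$ be jointly measurable, $(\mathcal F_n)$-adapted weights, nondecreasing in $n$, with $H_n=\int\xi_n\,d\nu<\infty$. Set $\xi_{-1}=H_{-1}=0$.

Given a budget $u>0$, freeze the weights when their total reaches $u$:
$$\xi^u_n=\sum_{m=0}^n\frac{H_m\wedge u-H_{m-1}\wedge u}{H_m-H_{m-1}}\,(\xi_m-\xi_{m-1}),\qquad \tfrac00=1.$$
Then $\xi^u_n$ is nondecreasing in $n$, and
$$\xi_n^u\le\xi_n,\qquad \int\xi^u_n\,d\nu=H_n\wedge u,\qquad \xi^u_n=\xi_n\ \text{ if }H_n\le u.\tag{3}$$

**Lemma 3.** *For every $u>0$,*
$$uV\ge\mathbf E\int\xi^u_{\theta-1}(s)\,\mathbb I\{|\sigma_s-\theta|\le d\}\,\nu(ds).$$

*Proof.* The process $A_n=u^{-1}\int\xi^u_n(s)\,\mathbb I\{\sigma_s\le n\}\,\nu(ds)$ is adapted, nondecreasing and at most $1$. Put $A_n=0$ for $n<0$. Stop when $A_n$ first reaches an independent uniform variable on $(0,1)$. This rule succeeds with probability $\mathbf E(A_{\theta+d}-A_{\theta-d-1})$. Every $s$ contributes a nonnegative amount to this difference. If $|\sigma_s-\theta|\le d$, it contributes $\xi^u_{\theta+d}(s)/u\ge\xi^u_{\theta-1}(s)/u$. ∎

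## 5. Value of the solution

**Theorem 2.** *For every $d$ and every law of $\theta$, the success probability $V$ of $\tau^*$ has the following properties.*

*(i) Under (B),*
$$V^{(1)}\le V+2\sqrt{VJ}.\tag{4}$$
*Under (A), if $l_1<\infty$, then $V^\circ\le l_1V+2\sqrt{l_1VJ}$.*

*(ii) Under (B), if $l_1<\infty$, then*
$$V\ge\frac{(V^\circ)^2}{2\big(l_1+J+\sqrt{2l_1J}\big)}\ge\frac{(V^\circ)^2}{4(l_1+\ln l_0)}.$$

*(iii) Under (C), if $l_0,l_1<\infty$, then*
$$V^\circ-V\le\sqrt{(2l_0+l_1-3)(1-V^\circ)}.$$

*Proof.* In each part we start from a family of informed rules with success probability $v$, and take the supremum over families at the end. We may assume $J<\infty$.

**(i)** Assume (B), and let $(\tau_i)$ be a family with $v>V$. Use Lemma 3 with $\mathbb S=I_0$, $\nu=b$, $\sigma_i=\tau_i$ and $\xi_n=\max_{m\le n}\ell_m$. Write $H=H_{\theta-1}\ge1$ and
$$Y=w_{\theta-1}\{i:|\tau_i-\theta|\le d\}\in[0,1].$$
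Lemma 2 gives $\mathbf EY=v$. By (3), the integral in Lemma 3 is at least $(Y-(H-u)^+)^+$. Hence
$$v-uV\le\mathbf E\min\{1,(H-u)^+\}.$$
Integrate over $1<u<v/V$ and use $\min(1,s)\le2s/(1+s)$:
$$\frac{(v-V)^2}{2V}\le\mathbf E\int_0^{H-1}\min(1,s)\,ds\le2\,\mathbf E(H-1-\ln H).$$
Inequality (1) with $t=H$ gives $H-1-\ln H\le\int D(\ell_{\theta-1},\xi_{\theta-1})\,db$. The expectation of the right side is $\tilde{\mathbf E}\,D(M_{\theta-1},\max_nM_n)$, which is at most $J$ by Lemma 4 of the Appendix. This proves (4).

Now assume (A), and let $c_j=\mathbf P(\beta_2=j)$. The model conditioned on $\beta_2=j$ satisfies (B). Denote its quantities by $V_j,V_j^\circ,J_j$. Then $V_j^\circ\le V_j+2\sqrt{V_jJ_j}$ and $c_jV_j\le V$. Since $\sum_jc_jJ_j=J$,
$$V^\circ=\sum_jc_jV_j^\circ\le l_1V+2\sum_j\sqrt{Vc_jJ_j}\le l_1V+2\sqrt{l_1VJ}.$$

**(ii)** For each $i$, arrange the times $(\tau_{ij})_j$ in order as $\sigma_{i,1}\le\dots\le\sigma_{i,l_1}$, and put $\sigma_{i,0}=0$. Use Lemma 3 on $I_0\times\{1,\dots,l_1\}$, with $\nu$ the product of $b$ and counting measure, and with
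$$\xi_n(i,r)=\max\{\ell_m(i):\ \sigma_{i,r-1}\le m\le n\wedge\sigma_{i,r}\},\qquad\max\emptyset=0.$$
Write $\sigma_r=\sigma_{\beta_1,r}$ and $\rho_r=\sigma_r\wedge(\theta-1)$.

Let $F_r$ be the event that $r$ is the least positive index with $|\sigma_r-\theta|\le d$. These events are disjoint, and their total probability is at least $v$. On $F_r$ we have $\sigma_{r-1}\le\rho_r$. So on the event $F_r\cap\{H_{\rho_r}\le u\}\in\mathcal G_{\sigma_r}$,
$$\xi^u_{\theta-1}(\beta_1,r)\ge\xi_{\rho_r}(\beta_1,r)\ge\ell_{\rho_r}(\beta_1)=M_{\sigma_r}.$$
Lemmata 2 and 3 now give
$$uV\ge\sum_r\tilde{\mathbf E}[M_{\sigma_r};F_r,\,H_{\rho_r}\le u]=\sum_r\mathbf P(F_r,\,H_{\rho_r}\le u)\ge v-\mathbf P(H_{\theta-1}>u).$$
Integration over $0<u<v/V$ yields
$$v^2\le2V\,\mathbf EH_{\theta-1}.\tag{5}$$

Put $M_r^*=\max_{\rho_{r-1}\le n\le\rho_r}M_n$. Then $\mathbf EH_{\theta-1}\le\sum_r\tilde{\mathbf E}M^*_r$. Apply Lemma 4 to each interval $[\rho_{r-1},\rho_r]$. The bounds telescope, and $M\ln M$ is a submartingale, so $\sum_r\tilde{\mathbf E}\,D(M_{\rho_r},M_r^*)\le J$. As $\tilde{\mathbf E}M_{\rho_r}=1$, inequality (1) gives
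$$(1-1/t)\,\mathbf EH_{\theta-1}\le J+l_1\ln t,\qquad t>1.$$
Take $s>\sqrt{2J/l_1}$ and $t=1+s+s^2/2\le e^s$. The right side is then at most $l_1(t-1)$, so $\mathbf EH_{\theta-1}\le l_1t$. Letting $s\downarrow\sqrt{2J/l_1}$ gives
$$\mathbf EH_{\theta-1}\le l_1+J+\sqrt{2l_1J}\le2(l_1+\ln l_0).$$
Together with (5), this proves (ii).

**(iii)** Let $c_j=\mathbf P(\beta_2=j)$. Fix $\Delta>0$ and draw an independent $\delta$ uniformly from $(0,\Delta)$. Call a weight $a\in[0,1]$ *small* if $a\le\delta(1-a)$. A minimum is at most a weighted mean, so
$$\mathbf P(a\text{ is not small})=\min\Big\{1,\frac a{\Delta(1-a)}\Big\}\le\Big(1+\frac1\Delta\Big)a.\tag{6}$$
Let $G$ be the set of $j$ for which $c_j$ is not small. Let $\zeta_i$ be the first $n\ge0$ at which $w_n(i)$ is small. With $\min\emptyset=\infty$, define
$$\tau=\max_i\ \min\Big\{\zeta_i,\ \min_{j\in G}\tau_{ij}\Big\}.$$
Consider the events
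$$F_1=\{\zeta_{\beta_1}<\theta\},\qquad F_2=\{\beta_2\notin G\},$$
$$F_3=\{\exists j\in G:\tau_{\beta_1j}<\theta-d\},\qquad F_4=\{\exists i:\zeta_i\ge\theta,\ \tau_{i\beta_2}>\theta+d\}.$$
Outside $F_1\cup F_3$, the term $i=\beta_1$ gives $\tau\ge\theta-d$. Outside $F_2\cup F_4$, every term is at most $\theta+d$. Thus $1-V\le\sum_k\mathbf P(F_k)$.

For fixed $\delta$, Lemma 2 applied at $\zeta_i$ gives
$$\mathbf P(\beta_1=i,\zeta_i<\theta)\le\delta\,\mathbf P(\beta_1\ne i,\zeta_i<\theta)\le\delta\,\mathbf P(\beta_1\ne i).$$
Summing over $i$ and averaging over $\delta$, we get $\mathbf P(F_1)\le(l_0-1)\Delta/2$.

Terms with $c_j=1$ do not contribute to $\mathbf P(F_2)$. Since $x(1-x)\le1/4$,
$$\mathbf P(F_2)=\sum_jc_j\Big(1-\frac{c_j}{\Delta(1-c_j)}\Big)^+\le\frac\Delta4\sum_j(1-c_j)=\frac{(l_1-1)\Delta}4.$$

The event $\{\tau_{\beta_1j}<\theta-d\}$ is determined by $(\beta_1,\theta,\underline X_{0,\theta-1})$. Under (C) it is independent of $\beta_2$. By (6),
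$$\mathbf P(F_3)\le(1+1/\Delta)\sum_jc_j\mathbf P(\tau_{\beta_1j}<\theta-d)=(1+1/\Delta)\,\mathbf P(\tau_{\beta_1\beta_2}<\theta-d).$$

If $\zeta_i\ge\theta$, then $w_{\theta-1}(i)$ is not small. By (6) and Lemma 2,
$$\mathbf P(F_4)\le(1+1/\Delta)\sum_i\mathbf E[w_{\theta-1}(i);\tau_{i\beta_2}>\theta+d]=(1+1/\Delta)\,\mathbf P(\tau_{\beta_1\beta_2}>\theta+d).$$

Altogether,
$$1-V\le(1+1/\Delta)(1-v)+(2l_0+l_1-3)\Delta/4.$$
Taking the infimum over $\Delta$ proves (iii). ∎

We now show that these bounds describe the worst case. Call a model *elementary* if $\mathbb E$ is finite, the transition matrices are positive, their rows at each state are pairwise different, and $\theta$ is geometric and independent of $(\beta_1,\beta_2)$. Elementary models satisfy the assumptions of [13].

Let $W_A$, $W_B$, $W_C$ be the infima of $V$ over all models that satisfy (A), (B), (C) respectively, have at most $l_0$ and $l_1$ candidates, and have $V^\circ\ge v$. Here $l_0,l_1$ are finite, and the state space may vary. Clearly $W_A\le W_B\le W_C$.

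**Theorem 3.** *The following statements hold, and they remain true if only elementary models are admitted.*

*(i) For fixed $d,l_0,l_1$ with $l_0+l_1\ge3$,*
$$1-W_C\sim\sqrt{(2l_0+l_1-3)(1-v)}\qquad\text{as }v\uparrow1.$$
*Hence the constant in Theorem 2(iii) is best possible.*

*(ii) For $v\in(0,1)$ and all $d,l_0,l_1$, with constants depending only on $v$,*
$$W_B\asymp W_C\asymp\frac1{l_1+\ln l_0},\qquad\text{and}\qquad W_A\asymp\frac1{l_1(1+\ln l_0)}\quad\text{if }l_0\ge l_1^2 .$$

*(iii) Let $v_0=0.7153\ldots$ be the root in $(0,1)$ of $v=2(1-v)\ln\frac1{1-v}$. Let $d=0$ and fix $v\in[v_0,1)$. If $l_0\to\infty$ and $l_1=o(\ln l_0)$, then*
$$W_B\sim W_C\sim\frac{\ln\frac1{1-v}}{\ln l_0}.$$

*(iv) For no $d$ can the factor $2$ in (4) be replaced by a number smaller than $1$.*

*Proof.* The lower bounds on $V$ hold for all models in question. For the upper bounds, Lemma 7 supplies examples and Lemma 6 makes them elementary.

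**(i)** Put $K=2l_0+l_1-3$. Theorem 2(iii) gives $1-W_C\le1-v+\sqrt{K(1-v)}$. Conversely, fix $n$ and define $c$ by $Kc^2(1+2/n)=1-v$. Apply Lemma 7(e), and then Lemma 6 with $\varepsilon=Kc^2/n$. The resulting model has $V^\circ\ge v$ and $1-V\ge(1-o(1))Kc$. Let $v\uparrow1$, and then let $n\to\infty$.

**(ii)** The lower bound for $W_B$ is Theorem 2(ii). Under (A), Theorem 2(i) shows that either $l_1V\ge1$ or $v\le\sqrt{l_1V}\,(1+2\sqrt{\ln l_0})$. This gives the lower bound for $W_A$.

Take $\rho=(1-v)/2$. Lemma 7(a) gives $W_C=O(1/(1+\ln l_0))$, and Lemma 7(c) gives $W_C=O(1/l_1)$. The smaller of these bounds has the required order. Now let $l_0\ge l_1^2$, $m=\lceil2/\rho\rceil$ and $R=\lfloor\log_m(l_0/l_1)\rfloor$. If $R\ge1$, then $R\ge\frac14\log_ml_0$, and Lemma 7(d) gives the bound for $W_A$. If $R=0$, then $l_0<m^2$ and Lemma 7(c) suffices.

**(iii)** Put $t_v^2=\ln\frac1{1-v}$. Lemma 7(a) applies with every $\rho<1-v$, so $\limsup W_C\ln l_0\le t_v^2$.

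The function $\Phi(t)=1-e^{-t^2}$ is convex on $[0,2^{-1/2}]$ and concave afterwards. Let $A+Bt$ be its tangent at $t_v$. Since $v\ge v_0$, we have $t_v>2^{-1/2}$ and $A=v-2(1-v)t_v^2\ge0$. The tangent therefore dominates $\Phi$ on the concave part and at both ends of the convex part, hence on $[0,\infty)$.

Suppose that $V\ln l_0\to t^2<\infty$ along a sequence of admissible models. Then $V\to0$ and $l_1V\to0$. Lemma 5 gives
$$(1-e^{-\lambda})v\le A+B\sqrt{1+\varepsilon}\;t .$$
Let $\lambda\to\infty$ and $\varepsilon\to0$. As $v=A+Bt_v$ and $B>0$, we obtain $t\ge t_v$.

**(iv)** The models of Lemma 7(b) have $l_1=1$, so $V^{(1)}=V^\circ$. Applying Lemma 6 with $\varepsilon=T^{-2}$ gives $\liminf_{T\to\infty}(V^\circ-V)/\sqrt{VJ}\ge1$. ∎

**Remark 2.** Without (A), the trivial order $1/(l_0l_1)$ can occur, even with geometric priors. Let $d=0$, $N=l_0l_1$ and $0<\varepsilon<1/3$, and let the $N$ pairs be equally likely. Give pair $s$ a geometric prior $\pi_s$. Choose the parameters successively so small that $\sum_s\pi_s(n)\le1$ and $\pi_s[a_s,a_{s+1})\ge1-\varepsilon/N$ for some $1=a_1<\dots<a_{N+1}$.

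The state consists of the time and one bit. Before the change the bits are independent, and bit $n$ equals $1$ with probability $\varepsilon\sum_s\pi_s(n)$. After the change the bits equal $1$. The informed observer stops at the first $1$ from time $a_s$ on, so $V^\circ\ge1-3\varepsilon$. If $\bar{\mathbf P}$ is the law without a change, every $\tau$ satisfies
$$\mathbf P(\tau=\theta=n)=\bar{\mathbf P}(\tau=n,\ \text{bit }n\text{ is }1)/(\varepsilon N).$$
Hence $V\le1/(\varepsilon N)$.

**Remark 3.** The exact constant in Theorem 3(iii) is not determined here for $d\ge1$ or for $v<v_0$. The best factor in (4) is only shown to lie in $[1,2]$.

## Appendix A. Lemmata

The first lemma is a version of Harremoës's inequality [4] between two stopping times. Its proof is pathwise, in the manner of [1].

**Lemma 4.** *Assume (B) and $J<\infty$. Let $\sigma\le\sigma'\le\theta-1$ be $(\mathcal G_n)$-stopping times. Then*
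$$\tilde{\mathbf E}\,D\Big(M_{\sigma'},\max_{\sigma\le n\le\sigma'}M_n\Big)\le\tilde{\mathbf E}[M_{\sigma'}\ln M_{\sigma'}]-\tilde{\mathbf E}[M_\sigma\ln M_\sigma].$$

*Proof.* Condition on $\theta$, so that the times are bounded and each $M_n\ln M_n$ is integrable. All terms vanish on $\{M_\sigma=0\}$. Elsewhere, for $n\ge\sigma$, put
$$\bar M_n=\max_{\sigma\le m\le n}M_m,\qquad\Psi_n=M_n\ln\bar M_n-\bar M_n+M_n=M_n\ln M_n-D(M_n,\bar M_n).$$
These variables are integrable, because $-1/e\le M_n\ln\bar M_n\le M_n\ln M_n+\bar M_n$. The function $y\mapsto x\ln y-y$ increases on $(0,x]$, so
$$\Psi_{n+1}-\Psi_n\ge(M_{n+1}-M_n)(1+\ln\bar M_n).$$
The right side has conditional mean zero. Hence $\tilde{\mathbf E}\Psi_{\sigma'}\ge\tilde{\mathbf E}\Psi_\sigma$, which is the claim. ∎

**Lemma 5.** *Assume (B), $d=0$ and $l_0,l_1<\infty$. Let $A,B\ge0$ satisfy $1-e^{-t^2}\le A+Bt$ for all $t\ge0$. Then for all $\varepsilon,\lambda>0$,*
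$$(1-e^{-\lambda})\Big(V^\circ-V-2(1+1/\varepsilon)\sqrt V\Big)\le A+B\sqrt{(1+\varepsilon)\,V\,(\ln l_0+\lambda l_1)}.$$

*Proof.* Let $\bar{\mathbf P}$ be the law of $(\beta_1,X)$ when no change occurs. Under it, $w_n$ is the posterior law of $\beta_1$. Put
$$\bar f_n(y)=\sum_iw_{n-1}(i)f^{0,i}_{X_{n-1}}(y),\qquad r_n(y)=\sum_j\mathbf P(\theta=n,\beta_2=j)f^{1,j}_{X_{n-1}}(y).$$
Inside a $\mu$-integral, an $\mathcal F_n$-measurable variable is regarded as a function of its last observation $y$. For every nonnegative adapted process $\varphi$ we have $\mathbf E\varphi_\theta=\sum_n\bar{\mathbf E}\int r_n\varphi_n\,d\mu$.

*Step 1: truncation.* Let $S_0=V$ and $S_n=s_n(\eta_n)/\bar\Lambda_n$, with $0/0=0$. By Lemma 1, equation (2) and the identity $V=\mathbf EU_1$,
$$0\le S_n\le1,\qquad S_{n-1}=\int\max\{r_n,\bar f_nS_n\}\,d\mu\qquad\bar{\mathbf P}\text{-a.s.}$$
So $S$ is a $\bar{\mathbf P}$-supermartingale, and telescoping gives
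$$\sum_n\bar{\mathbf E}\int(r_n-\bar f_nS_n)^+d\mu\le V.\tag{7}$$
The process $\sqrt S$ is also a supermartingale, and
$$\bar{\mathbf E}\big[(\sqrt{S_n}-\sqrt{S_{n-1}})^2\mid\mathcal F_{n-1}\big]\le2\sqrt{S_{n-1}}\Big(\sqrt{S_{n-1}}-\bar{\mathbf E}[\sqrt{S_n}\mid\mathcal F_{n-1}]\Big).$$
Since $S\le1$, the expected squared increments of $\sqrt S$ sum to at most $2\sqrt V$. Moreover, $S_n\le(1+\varepsilon)S_{n-1}+(1+1/\varepsilon)(\sqrt{S_n}-\sqrt{S_{n-1}})^2$. Hence
$$\sum_n\bar{\mathbf E}\big(S_n-(1+\varepsilon)S_{n-1}\big)^+\le2(1+1/\varepsilon)\sqrt V.\tag{8}$$
Define a measure of total mass at most $1$ by
$$\langle\varphi_n\rangle=\sum_n\bar{\mathbf E}\int\min\{r_n,\,(1+\varepsilon)S_{n-1}\bar f_n\}\,\varphi_n\,d\mu .$$
For $0\le\varphi\le1$, (7) and (8) give
$$\mathbf E\varphi_\theta\le\langle\varphi_n\rangle+V+2(1+1/\varepsilon)\sqrt V.\tag{9}$$

*Step 2: information.* Fix a family $(\tau_{ij})$. Put
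$$R_n=\{i:\tau_{ij}=n\text{ for some }j\},\qquad a_n=w_{n-1}(R_n),\qquad\gamma_n=-\ln\big(1-(1-e^{-\lambda})a_n\big).$$
By Lemma 2, the family succeeds with probability at most $\mathbf P(\beta_1\in R_\theta)=\mathbf Ea_\theta$.

Jensen's inequality gives $\mathrm{KL}(w\|w')\ge\int h\,dw-\ln\int e^h\,dw'$. With $h=-\lambda\mathbb I_{R_n}$ this becomes
$$\gamma_n\le\mathrm{KL}(w_n\|w_{n-1})+\lambda w_n(R_n).$$
The $\bar{\mathbf P}$-mean of the first term is the expected decrease of the posterior entropy, so these means sum to at most $\ln l_0$. Also $\sum_n\bar{\mathbf E}w_n(R_n)=\sum_n\bar{\mathbf P}(\beta_1\in R_n)\le l_1$. Therefore
$$\langle\gamma_n/S_{n-1}\rangle\le(1+\varepsilon)(\ln l_0+\lambda l_1),\qquad\langle S_{n-1}\rangle\le\sum_n\mathbf P(\theta=n)\,\bar{\mathbf E}S_{n-1}\le V.$$
Finally, $(1-e^{-\lambda})a_n=1-e^{-\gamma_n}\le A+B\sqrt{\gamma_n}$. Bound $\langle\sqrt{\gamma_n}\rangle$ by the Cauchy–Schwarz inequality, use (9) with $\varphi=a$, and take the supremum over families. ∎

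The examples are easiest to describe as *staged models*. In such a model $I_0$, $I_1$ and an alphabet are finite. The change stage $\kappa$ is independent of $(\beta_1,\beta_2)$ and takes each of the values $1,\dots,T$ with positive probability. For $t<\kappa$, the law of the letter $Y_t$ depends on $\beta_1$ and the earlier letters. The law of $Y_\kappa$ depends on $\beta_2$ and the earlier letters. The aim is to stop exactly at $\kappa$. Denote the two values and the information by $\hat V$, $\hat V^\circ$ and $\hat J$.

**Lemma 6.** *For every staged model, every $d$ and every $\varepsilon>0$, there is an elementary model with the same law of $(\beta_1,\beta_2)$ such that*
$$V\le\hat V+\varepsilon,\qquad V^\circ\ge\hat V^\circ-\varepsilon,\qquad J\le\hat J+\varepsilon .$$

*Proof.* Let $\theta$ be the first success in independent trials with a small success probability $q$. Put
$$h_t=\mathbf P(\kappa=t\mid\kappa\ge t),\qquad\lambda_t=\frac{q(1-h_t)}{(1-q)h_t}.$$
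The states are pairs $(y,r)$, where $y$ is a word of length at most $T$ and $0\le r\le d$. The chain starts at $(\emptyset,0)$. Under every kernel, $(y,r)$ moves to $(y,r-1)$ if $r\ge1$, and $(y,0)$ is absorbing if $y$ has length $T$.

From $(y,0)$ with $y$ of length $t-1<T$, a post-change kernel appends a letter drawn from its staged law and sets $r=d$. A pre-change kernel does the same with probability $\lambda_t$, using its own staged law, and otherwise stays in place.

Consider the auxiliary model in which the trials made during countdowns are ignored. It agrees with the true model outside an event of probability at most $Tdq$. In the auxiliary model the wait for letter $t$ is geometric with parameter $q/h_t$. Independently of this wait, the letter marks the change with probability $h_t$. So the labels, the change stage and the letters up to it follow the staged model, and the waits act as independent randomization. Informed staged rules therefore give $V^\circ\ge\hat V^\circ-Tdq$.

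Now take any stopping time $\tau$. Lack of memory gives $\mathbf P(\tau<\theta\le\tau+d)\le dq$. If letter $t$ is written at time $N_t$, the intervals $[N_t,N_t+d]$ are disjoint. Whether $\tau$ lies in the $t$-th interval is determined by the first $t$ letters and waits. Thus $\tau$ defines a randomized staged rule. In the auxiliary model this rule succeeds exactly when $\tau$ falls at the change or at most $d$ steps after it. Hence $V\le\hat V+(T+1)dq$.

In the true model, $\theta$ and the writing times before it are independent of the labels and of the sequence of pre-change letters. So $J$ is the mean of $I(\beta_1;\underline Y_{1,t}\mid\beta_2)$, computed for pre-change letters, over the number $t$ of letters written before $\theta$. The law of that number tends to the law of $\kappa-1$ as $q\to0$. Therefore $J\to\hat J$.

Fix a small $q$. Perturb each row by at most $\alpha$ in total variation, making the rows positive and different. The law of $(\beta_1,\beta_2,\theta,\underline X_{0,\theta+d})$ changes by at most $\alpha(1/q+d)$, and so do $V$ and $V^\circ$. The information $J$ is a series over $k$ of continuous functions of the matrices, with terms bounded by $\mathbf P(\theta=k)\ln l_0$. It is therefore continuous too, and a small $\alpha$ completes the proof. ∎

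**Lemma 7.** *Let $0<\rho<1$. There are staged models with the following properties. Except in (d), $\beta_1$ and $\beta_2$ are independent.*

*(a) For any $l_0$, with $l_1=1$: $\hat V^\circ\ge1-\rho$ and $1/\hat V\ge\ln((1-\rho)l_0)/\ln(1/\rho)$.*

*(b) For each $T$, with $l_1=1$: $\hat V=1/T$ and $\hat V^\circ\ge1/2$, and $\hat J\sim T/4$ as $T\to\infty$.*

*(c) For any $l_1$, with $l_0=1$: $\hat V^\circ\ge1-\rho$ and $1/\hat V\ge\rho l_1$.*

*(d) For any $l_1$ and integers $m\ge2/\rho$, $R\ge1$, with $l_0=l_1m^R$: $\hat V^\circ\ge1-\rho$ and $1/\hat V\ge\rho l_1R/2$.*

*(e) For fixed $l_0,l_1$ with $K=2l_0+l_1-3\ge1$, fixed $n\ge1$, and $c\downarrow0$:*
$$1-\hat V^\circ\le Kc^2(1+1/n),\qquad1-\hat V\ge(1-o(1))Kc .$$

*Proof.* In (a)–(d), $\kappa$ is uniform on $\{1,\dots,T\}$. In each of these cases there is a single law $\mathbf Q$ on words such that, given $\kappa=t$, the first $t$ letters are distributed as under $\mathbf Q$. A rule $\tau$ then succeeds with probability $T^{-1}\sum_{t\le T}\mathbf Q(\tau=t)$, so $\hat V=1/T$.

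**(a), (b)** Take integers $l_0=m_0>m_1>\dots>m_T=0$. Let $\beta_1$ be uniform on $Y_0=I_0$. The letter $Y_t$ is a subset of $Y_{t-1}$ of size $m_t$. Before the change it is uniform among the subsets containing $\beta_1$. At the change it is uniform among all subsets of that size. After impossible histories the laws are defined arbitrarily.

Before the change, the posterior of $\beta_1$ is uniform on the current set. So in both cases the next subset is uniform once $\beta_1$ is averaged out, and this defines $\mathbf Q$. The informed observer stops when $\beta_1\notin Y_t$. Hence
$$\hat V^\circ\ge\frac1T\sum_{t=1}^T\Big(1-\frac{m_t}{m_{t-1}}\Big),\qquad\hat J=\sum_{t=1}^{T-1}\frac{T-t}T\ln\frac{m_{t-1}}{m_t}.$$
For (a), take $m_t=\lfloor\rho m_{t-1}\rfloor$ until zero is reached. Then $0=m_T\ge\rho^Tl_0-1/(1-\rho)$, which gives the bound on $T$. For (b), take $m_0=T^T$ and $m_t=m_{t-1}(T-t)/T$, and use $\int_0^1x\ln(1/x)\,dx=1/4$.

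**(c)** Let $\beta_2$ and the pre-change letters be independent and uniform on $I_1$, and let $Y_\kappa=\beta_2$. Under $\mathbf Q$ the letters are independent and uniform. Stopping at the first occurrence of $\beta_2$ fails with probability at most $(T-1)/l_1$. Take $T=1+\lfloor\rho l_1\rfloor$.

**(d)** Let $\beta_2$ be uniform, and let $\beta_1=(\beta_2,\omega)$ with an independent uniform word $\omega\in\{1,\dots,m\}^R$. A letter consists of a type in $I_1$ and a symbol in $\{1,\dots,m\}$. Under the pre-change law $(j,\omega)$, types and symbols are independent and uniform, with one exception: for $r\le R$, the $r$-th letter of type $j$ carries the symbol $\omega_r$. At the change the type is $\beta_2$ and the symbol is uniform.

After averaging over $\omega$, the pre-change letters are independent, uniform and independent of $\beta_2$. So $\mathbf Q$ is again the uniform law. The informed observer stops at the first disagreement with $\omega$. By Markov's inequality, this fails with probability at most $1/m+(T-1)/(l_1R)$. Take $T=1+\lfloor\rho l_1R/2\rfloor$.

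**(e)** Put $a=l_0-1$ and $a'=l_1-1$, so that $K=2a+a'$. Give each of the values $\beta_1=1,\dots,a$ probability $2c$, and each of the values $\beta_2=1,\dots,a'$ probability $c$. In both cases the value $0$ receives the remaining mass. Let
$$\mathbf P(\kappa=t)=2ac/n\quad(1\le t\le n),\qquad\mathbf P(\kappa=n+2)=\sqrt c,$$
with the remaining mass at $n+1$. If $a=0$, the first $n$ stages are omitted. Write $*$ for a blank letter.

- At stages $t\le n$, the pre-change law $0$ writes blanks. The pre-change law $i\ge1$ writes $i$ at one uniformly chosen stage and blanks at the others. A change writes a uniform letter from $\{1,\dots,a\}$.
- At stage $n+1$, every pre-change law writes each of $1,\dots,a'$ with probability $\sqrt c$, and a blank otherwise. A change writes $\beta_2$.
- At stage $n+2$ the letter is blank.

During the first $n$ stages, the informed observer stops at any non-blank letter except the first occurrence of $\beta_1$. At stage $n+1$ he stops if the letter is $\beta_2$. Otherwise he stops at $n+2$. His error probability is at most
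$$2ac\sum_{t=1}^n\frac{2c}n\cdot\frac{n-t+1}n+a'c\,\sqrt c\,\sqrt c=2ac^2\Big(1+\frac1n\Big)+a'c^2\le Kc^2\Big(1+\frac1n\Big).$$

For the uninformed observer, consider the words $*^{t-1}i$ with $t\le n$, $1\le i\le a$, and the words $*^nj$ with $1\le j\le a'$. To each such word $y$, of length $t$ say, attach the two events
$$\{\underline Y_{1,t}=y,\ \kappa=t\},\qquad\{\underline Y_{1,t}=y,\ \kappa>t\}.$$
A rule that stops at stage $t$ on $y$ fails on the second event. Any other rule fails on the first. No listed word is a prefix of another, so all these events are disjoint. Both events have probability $(1-o(1))\,2c/n$ for a word of the first kind, and $(1-o(1))\,c$ for a word of the second kind. Summing over the words gives $1-\hat V\ge(1-o(1))(2a+a')c$. ∎
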